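\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem*{notation*}{Notation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\bl}{bl}

\title{\bf Isoperimetry and Sparsity Gaps for Graph-Based Piecewise Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression vectors that are both sparse and piecewise polynomial over a graph, and ask how the number of knots $s_1$ constrains the number of nonzero coordinates $s_2$. For piecewise constant vectors the answer is the isoperimetric inequality. At higher orders, cancellation can leave the boundary of the support almost free of knots. We prove that the isoperimetric inequality nevertheless holds at every order on bounded-degree graphs that are planar and $3$-connected, or that have generic edge weights. On the square grid with $n$ vertices we obtain a gap theorem: either $s_2=O(s_1^2)$ or $s_2=n-O(s_1\sqrt n)$, and both orders are optimal. For piecewise linear vectors on $\Z^2$ we prove $s_2\le\lceil (s_1-4)^2/2\rceil$, which is attained for every odd $s_1\ge5$. On lattices of dimension three or more the isoperimetric inequality fails by a power. A weaker polynomial bound survives, and a beta-min condition restores the classical exponent.
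\end{abstract}

\section{Introduction}

Suppose that the coefficients of the regression model
\begin{equation}
Y=X\beta^*+\varepsilon,\qquad X\in\R^{N\times n},\quad N\ll n,
\end{equation}
are indexed by the vertices of a known graph. Building on graph trend filtering \cite{WSST}, Wang and Loh \cite{WL} assume that $\beta^*$ belongs to
\begin{equation}\label{space}
\mathcal S(k,s_1,s_2)=\left\{\beta:\ \|\Delta^{(k+1)}\beta\|_0\le s_1,\ \|\beta\|_0\le s_2\right\},
\end{equation}
where $\Delta^{(k+1)}$ is the graph difference operator of order $k+1$. Their Graph-Piecewise-Polynomial-Lasso penalizes both $\|\Delta^{(k+1)}\beta\|_1$ and $\|\beta\|_1$. We call the locations of the nonzero entries of $\Delta^{(k+1)}\beta$ the \emph{knots} of $\beta$. Wang and Loh treat $s_1$ and $s_2$ as separate parameters, although they suggest that an interaction between the knots and the support is what obstructs a proof of selection consistency. We ask about this interaction in the parameter space itself: \emph{which pairs $(s_1,s_2)$ occur? In particular, can a sparse vector have a large support and few knots?}

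On a path it can, since the indicator of any interval has a bounded number of knots. On a general graph with $k=0$, every edge leaving the support is a knot, so the question is the edge-isoperimetric problem. This reasoning stops working at $k=1$. A zero coordinate next to the support need not be a knot, because its neighbors may cancel. On the square lattice there are vectors with arbitrarily large support for which only four of the vertices bordering the support are knots.

We have not found the question in the literature, but three lines of work are close to it. The first is discrete unique continuation. Buhovsky, Logunov, Malinnikova and Sodin \cite{BLMS} proved that a harmonic function on $\Z^2$ that is bounded on a $(1-\epsilon)$ portion of the lattice is constant, for a small absolute $\epsilon$. Bou-Rabee, Cooperman and Ganguly \cite{BCG} extended this to periodic planar graphs. They also showed that a harmonic function vanishing on a $(1-\epsilon)$ portion of a large ball vanishes on the ball of half the radius. Their observation that alternating signs along a zero region force many nodal domains is the starting point of our planar results. Y.~Wang \cite{YW} gives lower bounds on the growth of supports of harmonic functions in higher dimensions. These results concern second-order equations without interior sources, so they do not count knots.

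The second line concerns sparse multiples of a fixed polynomial. Extending a theorem of D'Angelo, Kos and Riehl \cite{DKR}, Lebl and Peters \cite{LP} proved that an indecomposable real homogeneous multiple of $z_0+z_1+z_2$ with $s$ terms and no monomial factor has degree at most $2s-5$. Our Theorem~\ref{exact} is a counterpart for the five-point Laplacian. For that operator, general estimates for vanishing sums in function fields \cite{BM} bound the diameter of an indecomposable relation only by $O(s^2)$, which leads to exponent $4$ in place of our $2$. The third line counts zeros of potentials. Binyamini et al.\ \cite{BKLNZ} recently showed that the Coulomb potential of $s$ charges in $\R^3$ has $O(s)$ zeros on any line where it does not vanish identically. Our Theorem~\ref{osc} is a statement of this type for all powers of the Laplacian of a finite grid.

Our contributions are the following.
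\begin{itemize}
\item An isoperimetric principle at every order. On a $3$-connected planar graph of bounded degree with arbitrary edge weights, a bounded thickening of the support has $O(s_1)$ boundary edges. The same is true on any finite bounded-degree graph for almost all weights. On $\Z^2$ with $k=1$ we find the sharp inequality.

\item A gap theorem on the square grid, for every $k$. A vector with $s_1$ knots has $O(s_1^2)$ nonzero coordinates or $O(s_1\sqrt n)$ zero coordinates. Thus, when $s_1=o(\sqrt n)$, vanishing on \emph{any} fixed fraction of the grid already forces $s_2=O(s_1^2)$. The main step is to show that such a vector changes sign $O(s_1)$ times along each row.

\item Counterexamples to the isoperimetric principle on $\Z^r$ for all $r\ge3$ and $k\ge1$, together with two substitutes. One is the bound $s_2=O(s_1^r)$, which is optimal among product weights for $r=2,3$. The other recovers the exponent $r/(r-1)$ up to logarithms of the dynamic range of $\beta$.
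\end{itemize}

Section~\ref{setup} fixes the definitions. Section~\ref{isosec} treats isoperimetry, Section~\ref{gridsec} treats the finite grid, and Section~\ref{disc} lists what remains open. All proofs are in the appendices.

\begin{notation*}
For a vertex set $A$, let $A^{+j}$ be the set of vertices within distance $j$ of $A$, let $\partial A=A^{+1}\setminus A$, and let $\cut(A)$ be the number of edges with exactly one endpoint in $A$. The unit vector at $x$ is $\delta_x$. A scalar added to an operator stands for a multiple of the identity. Constants denoted by $C$, or implicit in $O(\cdot)$ and $\lesssim$, depend only on the order $k$, the degree bound $d$, the lattice dimension $r$, and the number $b$ in Assumption~\ref{planar}.
\end{notation*}

\section{Problem setup and background}\label{setup}

Let $\G=(\V,\mathcal E)$ be a connected simple graph, finite or infinite, with degrees at most $d$, where $d\ge2$. Vectors on $\V$ are real and finitely supported. We allow positive edge weights $w_{xy}$, a generalization proposed in \cite{WL}. Unit weights give the original model.

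\begin{definition}
Let $F$ be the incidence operator, with $(F\beta)_{xy}=\sqrt{w_{xy}}\,(\beta_y-\beta_x)$ for a fixed orientation of the edges. Let $L=F^TF$, so that $(L\beta)_x=\sum_{y\sim x}w_{xy}(\beta_x-\beta_y)$. As in \cite{WSST}, put $\Delta^{(k+1)}=L^{(k+1)/2}$ for odd $k$ and $\Delta^{(k+1)}=FL^{k/2}$ for even $k$. We write
\[
s_1(\beta)=\|\Delta^{(k+1)}\beta\|_0,\qquad s_2(\beta)=\|\beta\|_0 .
\]
\end{definition}

Applying $F$ or $F^T$ multiplies the number of nonzero entries by at most $d$. Hence
\begin{equation}\label{local}
s_1(\beta)\lesssim\|F\beta\|_0\quad(k\ge0),\qquad s_1(\beta)\lesssim\|L\beta\|_0\quad(k\ge1).
\end{equation}
In particular, an example with few knots at order $k=1$ is an example at all higher orders.

We write $\Lambda$ for the unit-weight Laplacian of a finite path or of $\Z$. Define shifted Chebyshev polynomials by
\begin{equation}\label{cheb}
U_{-1}=0,\qquad U_0=1,\qquad U_{a+1}(t)=(t+2)U_a(t)-U_{a-1}(t).
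\end{equation}
Since $U_{a+1}-U_a=tU_a+(U_a-U_{a-1})$, each $U_a$ with $a\ge0$ has degree $a$ and positive coefficients. Our basic example on $\Z^2$ is the vector with rows
\begin{equation}\label{diamond}
\beta(\cdot,y)=U_{R-|y|}(\Lambda)\delta_0\quad(|y|\le R),\qquad \beta(\cdot,y)=0\quad(|y|>R).
\end{equation}
For $R=2$ its nonzero entries are
\[
\begin{array}{rrrrr}
&&1&&\\ &-1&4&-1&\\ 1&-8&17&-8&1\\ &-1&4&-1&\\ &&1&&
\end{array}
\]
By (\ref{cheb}), the vector $L\beta$ vanishes off the middle row, except at the two points $(0,\pm(R+1))$. So the four sides of the diamond carry no knots away from its corners.

\section{Graph-based isoperimetry}\label{isosec}

The knots missing from the boundary in (\ref{diamond}) reappear on the middle row. In this section we show that such a compensation is forced in the plane, and that it can be avoided in higher dimensions.

\subsection{Nodal domains}

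A \emph{nodal domain} of a vector $u$ is a connected component of $\{u>0\}$ or of $\{u<0\}$. We need two preliminary facts. The first is the maximum principle.

\begin{lemma}\label{nodal}
Let $H=L+V$, where $V$ is diagonal and nonnegative.
\begin{enumerate}
\item[(a)] Every nodal domain of $u$ other than $\V$ contains a vertex $x$ with $u_x(Hu)_x>0$.
\item[(b)] If $x\in\partial(\supp u)$ and $(Hu)_x=0$, then $x$ has a positive and a negative neighbor.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{euler}
Let $u$ be a vector with $\nu\ge1$ nodal domains on a planar graph. Let $Y,W_1,\dots,W_q$, where $q\ge1$, be disjoint sets of zeros of $u$. Suppose that each $W_i$ is nonempty and connected, and that each vertex of $Y$ has a positive and a negative neighbor. Then
\[
\sum_{i=1}^q|Y\cap\partial W_i|\le 2(\nu+q)-4 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{lemproofs}. Lemma~\ref{euler} is a version of the topological lemma of \cite{BCG} with explicit constants and several zero regions. Its proof contracts nodal domains, a device familiar from work on the Colin de Verdi\`ere invariant \cite{vdH}. An Euler count of the same kind is used for compactly supported eigenfunctions in \cite[Section~6]{HL}.

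\subsection{Main results}

The isoperimetric principle holds under either of two assumptions.

\begin{assumption}\label{planar}
The graph $\G$ is planar, and at most $b$ sets of one or two vertices disconnect it. The weights are arbitrary.
\end{assumption}

\begin{assumption}\label{generic}
The graph $\G$ is finite, and its weights are algebraically independent over $\mathbb Q$.
\end{assumption}

Assumption~\ref{planar} holds with $b=0$ for $3$-connected planar graphs, including $\Z^2$. It holds with $b=4$ for a finite square grid, where two vertices can only cut off a corner. Assumption~\ref{generic} holds for Lebesgue-almost all weights.

\begin{theorem}[Isoperimetric principle]\label{iso}
Suppose that Assumption~\ref{planar} or Assumption~\ref{generic} holds, and let $k\ge0$. For every $\beta$ with support $S$, there is a set $A$ such that
\[
S\subset A\subset S^{+\lceil k/2\rceil},\qquad \cut(A)\le C s_1(\beta).
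\]
The constant does not depend on the weights or on the number of vertices.
\end{theorem}

Appendix~\ref{isoproof} gives the proof.

\begin{remark}
\begin{enumerate}
\item[(a)] Conversely, the indicator of $A$ has $O(\cut(A))$ knots by (\ref{local}). Also $|S|\le|A|\lesssim|S|$. Up to constants, the trade-off between knots and support size is therefore the same at every order as at order zero. For example, $s_2(\beta)\lesssim s_1(\beta)^2$ on $\Z^2$.
\item[(b)] One cannot always take $A=S$. On an $\ell\times\ell$ grid with $\ell$ odd, the construction in Proposition~\ref{gapsharp}(b) has $O(1)$ knots and $\cut(S)=2\ell$.
\end{enumerate}
\end{remark}

For piecewise linear vectors on the square lattice, we can determine the constant and the lower-order terms.

\begin{theorem}[Sharp inequality]\label{exact}
Let $\G=\Z^2$ with arbitrary positive weights, and let $k=1$. Every $\beta\ne0$ satisfies $s_1(\beta)\ge5$ and
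\[
s_2(\beta)\le\left\lceil\frac{(s_1(\beta)-4)^2}{2}\right\rceil .
\]
For unit weights and each $R\ge0$, the vector (\ref{diamond}) has $s_1(\beta)=2R+5$ and attains equality.
\end{theorem}

Appendix~\ref{exactproof} gives the proof. Equivalently, for unit weights, a real Laurent polynomial with $s$ terms that is divisible by $4-z_1-z_1^{-1}-z_2-z_2^{-1}$ has a quotient with at most $\lceil(s-4)^2/2\rceil$ terms, whatever its degree.

\subsection{Some extensions}

We turn to $\Z^r$. There the conclusion of Theorem~\ref{iso} would give $s_2\lesssim s_1^{r/(r-1)}$, as it does for $k=0$. We say that $\Z^r$ has \emph{product weights} if the weight of the edge $\{x,x+e_i\}$ depends only on $i$ and $x_i$. This includes unit weights.

\begin{theorem}[Product weights]\label{product}
On $\Z^r$ with $r\ge2$ and product weights, $s_2(\beta)\le Cs_1(\beta)^r$ for every $k\ge0$ and every $\beta$.
\end{theorem}

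Appendix~\ref{productproof} gives the proof. The next result shows that the exponent $r/(r-1)$ is false for unit weights in every dimension $r\ge3$, and that Theorem~\ref{product} is optimal for $r=3$.

\begin{proposition}\label{counter}
Let $k\ge1$. In each of the following settings, for every $R\ge1$ there is a vector $\beta$ with the stated properties.
\begin{enumerate}
\item[(a)] On $\Z^3$ with unit weights, $s_1(\beta)\lesssim R$ and $s_2(\beta)=R^2$.
\item[(b)] On $\Z^r$ with unit weights and $r\ge4$, $s_1(\beta)\lesssim R^{\lceil r/2\rceil}$ and $s_2(\beta)\gtrsim R^r$.
\item[(c)] On $\Z^3$ with certain product weights independent of $R$, $s_1(\beta)\lesssim R$ and $s_2(\beta)\gtrsim R^3$.
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{counterproof}. The one for (a) truncates the harmonic function of \cite[Remark~1.3]{BLMS}. For unit weights, any such example must have nonzero entries of very different sizes.

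\begin{theorem}[Beta-min condition]\label{betamin}
Consider $\Z^r$ with $r\ge2$ and unit weights, and let $k\ge0$. Suppose that $\kappa\ge1$ and that every nonzero entry of $\beta$ has absolute value at least $\|\beta\|_2/\kappa$. Then
\[
s_2(\beta)\le C\,s_1(\beta)^{r/(r-1)}\log^r(2\kappa).
\]
\end{theorem}

Appendix~\ref{betaminproof} gives the proof. It uses a form of the analyticity of discrete harmonic and polyharmonic functions \cite{GM,BR}, which we derive directly. The example in Proposition~\ref{counter}(a) has $\log\kappa=O(R)$, so for $r=3$ and $k\ge1$ some power of $\log(2\kappa)$ is necessary.

\section{Sparsity gaps on the square grid}\label{gridsec}

In this section $\G$ is the $\ell\times\ell$ grid with unit weights, where $\ell\ge2$ and $n=\ell^2$. Theorem~\ref{iso} says nothing about a vector whose zeros are interleaved with its support, since $A$ can then be the whole grid. To limit this behavior we bound the oscillation of $\beta$ along lines.

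\subsection{Sign blocks}

For $v\in\R^\ell$, a \emph{block} is a maximal interval on which $v$ is positive, or on which it is negative. Let $\bl(v)$ be the number of blocks. Changing one entry adds at most two blocks, so
\begin{equation}\label{blocksum}
\bl(v+h)\le\bl(v)+2\|h\|_0 .
\end{equation}
We use two variation-diminishing inequalities for the path Laplacian. The first is of classical type. The second allows sparse perturbations to be multiplied by polynomials of high degree.

\begin{lemma}\label{strip}
Let $v,z,h_0,\dots,h_{m-1}\in\R^\ell$, where $m\ge1$.
\begin{enumerate}
\item[(a)] If $(\Lambda+c)v=z$ with $c\ge0$, then $\bl(v)\le2\bl(z)+1$.
\item[(b)] If $U_m(\Lambda)v=z+\sum_{a<m}U_a(\Lambda)h_a$, then $\bl(v)\le2\bl(z)+2\sum_{a<m}\|h_a\|_0+1$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{stripproof}, realizes $v$ as the boundary row of an auxiliary planar graph.

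\subsection{Main results}

\begin{theorem}[Oscillation]\label{osc}
For every $k\ge0$ and every $\beta$ on the grid, each row and each column of $\beta$ has at most $C(s_1(\beta)+1)$ blocks.
\end{theorem}

Appendix~\ref{oscproof} gives the proof.

\begin{remark}
\begin{enumerate}
\item[(a)] Adding a constant creates no knots. Hence $\beta$ crosses every level $O(s_1(\beta))$ times along each row, as a univariate spline does. The bound counts all knots of $\beta$, and the row itself may contain none.
\item[(b)] Counting the nodal domains of $\beta$ would not prove this. One domain can cross an interior row many times, and for $k\ge2$ a domain need not contain a knot. The proof instead transfers the row to the boundary of a chain of auxiliary strips, each carrying a second-order equation.
\end{enumerate}
\end{remark}

Theorems~\ref{iso} and~\ref{osc} together answer our question on the grid.

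\begin{theorem}[Gap theorem]\label{gap}
For every $k\ge0$ there is a constant $C_k$ such that every $\beta$ on the grid satisfies
\[
s_2(\beta)\le C_k\,s_1(\beta)^2\qquad\text{or}\qquad s_2(\beta)\ge n-C_k\,s_1(\beta)\sqrt n .
\]
\end{theorem}

Appendix~\ref{gapproof} gives the proof. For $k\ge1$, neither alternative can be improved beyond the constant.

\begin{proposition}\label{gapsharp}
Let $k\ge1$ and $1\le R\le\ell$.
\begin{enumerate}
\item[(a)] There is a $\beta$ with $s_1(\beta)\lesssim R$ and $s_2(\beta)=R^2$.
\item[(b)] If $\ell/R$ is an odd integer greater than $1$, there is a $\beta$ with $s_1(\beta)\lesssim R$ and $s_2(\beta)=n-R\sqrt n$.
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{gapsharpproof}.

\subsection{Some consequences}

The parameter space (\ref{space}) stops growing once $s_2$ reaches the order of $s_1^2$, and it does not grow again until $s_2$ is close to $n$.

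\begin{corollary}\label{saturate}
If $s_2<n-C_ks_1\sqrt n$, then $\mathcal S(k,s_1,s_2)=\mathcal S\big(k,s_1,\min\{s_2,C_ks_1^2\}\big)$.
\end{corollary}

For example, suppose that $s_1=o(\sqrt n)$ and that one percent of the coordinates of $\beta^*$ vanish. Then $\beta^*$ is $O(s_1^2)$-sparse. Any guarantee stated in terms of $\|\beta^*\|_0$, such as the Lasso bounds of \cite{BRT}, applies with that sparsity. The statement is deterministic, so it also constrains every fit of the Graph-Piecewise-Polynomial-Lasso, for any data and tuning parameters.

The gap also gives an identifiability result that needs no assumption on where the coordinates are observed.

\begin{corollary}\label{sampling}
Suppose that two vectors have at most $s$ knots each and agree at more than $2C_ks\sqrt n$ vertices. Then they differ at no more than $4C_ks^2$ vertices.
\end{corollary}

Both corollaries are proved in Appendix~\ref{corproofs}. Comparing the vectors of Proposition~\ref{gapsharp} with zero shows that both orders in Corollary~\ref{sampling} are optimal for $k\ge1$.

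\section{Discussion}\label{disc}

We have determined how knots constrain support size on $3$-connected planar graphs and on the square grid, and shown that the planar answer does not extend to higher-dimensional lattices. We have not found the best exponent $\alpha_r$ in $s_2\lesssim s_1^{\alpha_r}$ for unit weights when $r\ge3$ and $k\ge1$. Our results give $2\le\alpha_3\le3$, and $r/\lceil r/2\rceil\le\alpha_r\le r$ for $r\ge4$. We do not know whether $\alpha_r\le2$ in all dimensions. By Proposition~\ref{counter}(c), a proof for $r=3$ would have to use more than the product structure.

Our constants grow at least exponentially with $k$, and we have not tried to optimize them. All of our results count exact zeros, so they make no claim about the weakly sparse classes of \cite{WL}. They also leave open the question of selection consistency raised there.

\appendix
\numberwithin{equation}{section}

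\section{Proofs of theorems}

In the appendices, $s_1$ and $s_2$ abbreviate $s_1(\beta)$ and $s_2(\beta)$, except in the proof of Corollary~\ref{saturate}.

\subsection{Proof of Theorem~\ref{iso}}\label{isoproof}

\begin{proof}
For later use we work with $H=L+\mu$. Here $\mu\ge0$ is arbitrary under Assumption~\ref{planar}, and $\mu=0$ under Assumption~\ref{generic}. We first show that for every $u$ with support $S$ there is a set $A$ with
\begin{equation}\label{base}
S\subset A\subset S^{+1},\qquad \cut(A)\le C_0\|Hu\|_0 .
\end{equation}
If $S=\emptyset$ or $S^{+1}=\V$, take $A=S^{+1}$. Otherwise let $T=\supp(Hu)$ and let $\nu$ be the number of nodal domains of $u$. Lemma~\ref{nodal}(a) gives $1\le\nu\le|T\cap S|$.

\emph{Step 1: planar graphs.} Take $A=S^{+1}$. For each component $W$ of $\V\setminus A$, the set $\partial W$ lies in $\partial S$ and separates $W$ from $S$. There are finitely many such components, and every edge leaving $A$ starts in some $\partial W$. The sets $\partial W$ with at most two elements contain at most $2b$ vertices altogether.

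Let $W_1,\dots,W_q$ be the remaining components and put $\Sigma=\sum_i|\partial W_i|$, so that $\Sigma\ge3q$. If $q\ge1$, Lemma~\ref{nodal}(b) allows us to apply Lemma~\ref{euler} with $Y=\partial S\setminus T$. Each vertex of $T\setminus S$ lies in at most $d$ of the sets $\partial W_i$. Therefore
\[
\Sigma\le2\nu+2q+d\,|T\setminus S|\le d\,|T|+\tfrac23\Sigma .
\]
So $\Sigma\le3d|T|$, which is also true when $q=0$. Hence $\cut(A)\le d(3d|T|+2b)$, and (\ref{base}) holds with $C_0=3d^2+2db$.

\emph{Step 2: generic weights.} The vector $u$ is not constant. Rescale it so that one of its values is $1$. Call an edge active if $u$ differs at its endpoints, and let $\mathcal A$ be the set of endpoints of active edges. Then $T\subset\mathcal A$ and $\mathcal A\setminus S=\partial S$. By connectivity, every value of $u$ is taken on $\mathcal A$. Thus the field generated by the values of $u$ has transcendence degree at most $|\mathcal A\cap S|-1$ over $\mathbb Q$.

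In each component of the graph of active edges, a vertex maximizing $u$ has $(Lu)_x>0$ and so lies in $T$. This graph therefore has a spanning forest whose set of roots is $T$. The forest has $|\mathcal A|-|T|$ edges. At a non-root vertex $x$ with parent $x'$, the equation $(Lu)_x=0$ can be solved for $w_{xx'}$, since $u_x\ne u_{x'}$. Working from the leaves to the roots, we express all forest weights as rational functions of the other weights and the values of $u$. Algebraic independence gives
\[
|\mathcal E|\le|\mathcal E|-(|\mathcal A|-|T|)+|\mathcal A\cap S|-1 .
\]
Thus $|\partial S|\le|T|-1$, and (\ref{base}) holds with $A=S$ and $C_0=d$.

\emph{Step 3: higher orders.} Now let $S=\supp\beta$ and $j\ge0$. We construct sets $B_j,\dots,B_0$ with $\supp(H^i\beta)\subset B_i\subset S^{+j}$, starting from $B_j=\supp(H^j\beta)$. Given $B_{i+1}$, let $u$ equal $H^i\beta$ outside $B_{i+1}$ and zero on $B_{i+1}$. Let $x$ be a vertex that is not an endpoint of an edge leaving $B_{i+1}$. If $x\in B_{i+1}$, then $u$ vanishes on $\{x\}^{+1}$, so $(Hu)_x=0$. If $x\notin B_{i+1}$, then $(Hu)_x=(H^{i+1}\beta)_x=0$. Hence $\|Hu\|_0\le2\cut(B_{i+1})$.

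Let $A'\subset S^{+(i+1)}$ be the set that (\ref{base}) gives for $u$, and put $B_i=B_{i+1}\cup A'$. This set has the required inclusions, and $\cut(B_i)\le(2C_0+1)\cut(B_{i+1})$. With $A=B_0$ we obtain
\begin{equation}\label{massive}
S\subset A\subset S^{+j},\qquad \cut(A)\le(2C_0+1)^j\cut\big(\supp(H^j\beta)\big).
\end{equation}
Finally, take $\mu=0$ and $j=\lceil k/2\rceil$. For odd $k$, $\cut(\supp L^j\beta)\le d\|L^j\beta\|_0=ds_1$. For even $k$, $\cut(\supp L^j\beta)\le\|FL^j\beta\|_0=s_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{exact}}\label{exactproof}

\begin{proof}
Let $S=\supp\beta$ and $T=\supp(L\beta)$, and let $W$ be the infinite component of $\Z^2\setminus S^{+1}$. Then $\partial W\subset\partial S$, and Lemmas~\ref{nodal} and~\ref{euler} give
\begin{equation}\label{outer}
|\partial W\setminus T|\le2|T\cap S|-2 .
\end{equation}
For $c\in\Z$ and either sign, the set $\{(x,y):x\pm y\in\{c,c+1\}\}$ induces a doubly infinite path, which we call a staircase. Let $I_\pm=\{x\pm y:(x,y)\in S\}$. The staircase meets $S^{+1}$ exactly when $c\in I_\pm+\{-2,-1,0,1\}$. Write $p_\pm+3$ for the size of this sumset, so that $p_\pm\ge|I_\pm|\ge1$.

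Follow each such staircase in each of its two directions, and consider the ray that starts at its last vertex $z$ in $S^{+1}$. The rest of the ray lies in $W$, so $z\in\partial W$. This produces $2(p_++p_-+6)$ distinct rays.

Eight staircase rays start at any vertex $z$. After two steps each is at one of the four diagonal neighbors $z+(\pm1,\pm1)$, and each diagonal neighbor is reached by exactly two of them. If $z\in\partial W$, it has a neighbor in $S$, so at least two of its diagonal neighbors lie in $S^{+1}$. Thus at most four of our rays start at $z$. If also $z\notin T$, it has two neighbors in $S$. Then at least three diagonal neighbors lie in $S^{+1}$, and at most two of our rays start at $z$. By (\ref{outer}),
\[
2(p_++p_-+6)\le4|T\setminus S|+2|\partial W\setminus T|\le4s_1-4 .
\]
Hence $p_++p_-\le2(s_1-4)$. In particular $s_1\ge5$ and $p_+p_-\le(s_1-4)^2$.

Let $I_\pm$ have $a_\pm$ even and $a'_\pm$ odd elements. Adding $\{-2,-1,0,1\}$ to $a\ge1$ integers of equal parity produces at least $a+1$ integers of each parity. Consequently $a_\pm,a'_\pm\le\lceil p_\pm/2\rceil$, while $a_\pm+a'_\pm\le p_\pm$. A lattice point is determined by $x+y$ and $x-y$, and these have equal parity. Therefore
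\[
s_2\le a_+a_-+a'_+a'_-\le\Big\lceil\frac{p_+}2\Big\rceil\Big\lceil\frac{p_-}2\Big\rceil+\Big\lfloor\frac{p_+}2\Big\rfloor\Big\lfloor\frac{p_-}2\Big\rfloor=\Big\lceil\frac{p_+p_-}2\Big\rceil ,
\]
which proves the inequality.

On $\Z$, the number $(-1)^x(\Lambda^a\delta_0)_x$ is positive for $|x|\le a$ and zero otherwise. It follows that
\begin{equation}\label{fullsupport}
\supp\big(p(\Lambda)\delta_0\big)=\{-a,\dots,a\}\quad\text{if $p$ has degree $a$ and nonnegative coefficients.}
\end{equation}
So the vector (\ref{diamond}) has $s_2=2R^2+2R+1=\lceil(2R+1)^2/2\rceil$. It has at most $2R+3$ knots on the middle row and two elsewhere. The inequality then forces $s_1=2R+5$.
\end{proof}

\subsection{Proof of Theorem~\ref{product}}\label{productproof}

\begin{proof}
Write $L=L_1+\dots+L_r$, where $L_i$ is a weighted Laplacian of $\Z$ acting on the $i$-th coordinate. For $i\ge3$, let $\phi_i:\Z\to\R$ solve $L_i\phi_i=\mu_i\phi_i$, with no restriction on its support. By the three-term recurrence, each $\phi_i(x)$ is a polynomial in the parameters $\mu_i,\phi_i(0),\phi_i(1)$.

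These polynomials are linearly independent as $x$ ranges over $\Z$. Indeed, the same recurrence shows that every finitely supported $v$ can be written as $p(L_i)\delta_0+\tilde p(L_i)\delta_1$ with polynomials $p,\tilde p$. Then $\langle v,\phi_i\rangle=p(\mu_i)\phi_i(0)+\tilde p(\mu_i)\phi_i(1)$, which vanishes identically only if $v=0$. The products $\prod_{i\ge3}\phi_i(x_i)$ are therefore linearly independent too. Define
\[
(\Pi v)(x_1,x_2)=\sum_{x_3,\dots,x_r}v(x)\prod_{i\ge3}\phi_i(x_i),
\]
with $\Pi$ the identity if $r=2$. By avoiding the zeros of finitely many nonzero polynomials, we can choose positive parameters so that $\supp(\Pi\beta)$ is exactly the projection of $\supp\beta$ onto $\Z^2$.

We have $\Pi L=H\Pi$, where $H=L_1+L_2+\sum_{i\ge3}\mu_i$. Let $j=\lceil k/2\rceil$, so that $H^j\Pi\beta=\Pi L^j\beta$. For odd $k$ this vector has at most $s_1$ nonzero entries. For even $k$, each edge across which it changes is the projection of a knot. In both cases its support has at most $4s_1$ boundary edges.

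By (\ref{massive}), the projection of $\supp\beta$ lies in a finite set $A\subset\Z^2$ with $\cut(A)\le Cs_1$. Each vertical line meeting $A$ contains an edge leaving $A$. Hence $x_1$ takes at most $Cs_1$ values on $\supp\beta$. The same holds for each coordinate, so $s_2\le(Cs_1)^r$.
\end{proof}

\subsection{Proof of Theorem~\ref{betamin}}\label{betaminproof}

\begin{proof}
Assume $\beta\ne0$. Let $j=\lfloor k/2\rfloor+1$ and $T=\supp(L^j\beta)$. Since $L^j$ is either $\Delta^{(k+1)}$ or $F^T\Delta^{(k+1)}$, we have $|T|\le2s_1$. Put
\[
m=\lfloor\log_2\kappa\rfloor+1,\qquad \psi(t)=\big(1-(t/4r)^j\big)^{am},
\]
where the integer $a$ satisfies $\sqrt{4r}\,\exp(-a(16r)^{-j})\le1/2$. Considering $t\le1/4$ and $t>1/4$ separately gives $t^{m/2}|\psi(t)|\le2^{-m}$ on $[0,4r]$.

Let $\nabla$ be the forward difference in direction $e_1$. The Fourier symbol $t(\xi)$ of $L$ lies in $[0,4r]$, and the symbol of $\nabla$ has modulus at most $t(\xi)^{1/2}$. By Plancherel's theorem,
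\[
\|\nabla^m\psi(L)\beta\|_\infty\le2^{-m}\|\beta\|_2<\|\beta\|_2/\kappa .
\]
Let $x$ be the last point of $\supp\beta$ on a line parallel to $e_1$. Then $|(\nabla^m\beta)_x|=|\beta_x|\ge\|\beta\|_2/\kappa$. Hence $\nabla^m(1-\psi(L))\beta$ is nonzero at $x$. Since $1-\psi(t)$ is $t^j$ times a polynomial of degree at most $jam$, the point $x$ lies within distance $(ja+1)m$ of $T$.

It follows that at most $Cs_1m^{r-1}$ lines parallel to $e_1$ meet $\supp\beta$, and likewise in the other directions. The Loomis--Whitney inequality \cite{LW} states that $|S|^{r-1}\le\prod_i|\pi_iS|$ for finite $S\subset\Z^r$, where $\pi_i$ deletes the $i$-th coordinate. It gives $s_2^{r-1}\le(Cs_1m^{r-1})^r$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{osc}}\label{oscproof}

\begin{proof}
By symmetry it suffices to treat rows. Put $j=\lfloor k/2\rfloor+1$, $M=2\ell$ and $m=M-1$. As in the preceding proof, $\|L^j\beta\|_0\le2s_1$.

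\emph{Step 1: a formula for one row.} List the rows of $\beta$, followed by the same rows in reverse order. This gives vectors $\beta_y\in\R^\ell$ indexed by $y\in\Z/M\Z$. Rotate the indices so that the row of interest is $\beta_0$. The reflection turns $L$ into $\Lambda+K$, where $\Lambda$ acts within rows and $K$ is the Laplacian of the $M$-cycle acting on $y$. Thus the rows $f_y$ of $(\Lambda+K)^j\beta$ satisfy
\begin{equation}\label{fsparse}
\sum_{y=0}^{M-1}\|f_y\|_0\le4s_1 .
\end{equation}

For $t>0$ write $t+2=\rho+\rho^{-1}$ with $\rho>1$. For every integer $a$, the expressions
\[
U_a=\frac{\rho^{a+1}-\rho^{-a-1}}{\rho-\rho^{-1}},\qquad P_a=\rho^a+\rho^{-a},\qquad Q=(\rho-\rho^{-1})^2=t(t+4)
\]
are polynomials in $t$, and $U_a$ agrees with (\ref{cheb}) for $a\ge-1$. Direct substitution shows that, for $0\le y<M$,
\begin{equation}\label{green}
\big[(t+K)^{-1}\big]_{0y}=\frac{\rho^y+\rho^{M-y}}{(\rho-\rho^{-1})(\rho^M-1)}=\frac{P_y+P_{M-y}}{Z},\qquad Z=QU_m=P_{M+1}-P_{M-1}.
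\end{equation}
Call a polynomial \emph{short} if it is a linear combination of $O(1)$ of the $P_a$, with a bound depending only on $k$. Writing primes for derivatives in $t$, we have
\[
P_aP_c=P_{a+c}+P_{a-c},\qquad QP_a'=a(P_{a+1}-P_{a-1}),\qquad Q'=2P_1 .
\]
So if $\Psi$ is short, then so is the numerator in
\[
\left(\frac{\Psi}{Q^iZ^{i+1}}\right)'=\frac{(Q\Psi')Z-iQ'\Psi Z-(i+1)\Psi\,(QZ')}{Q^{i+1}Z^{i+2}} .
\]
Differentiating (\ref{green}) $j-1$ times gives short polynomials $\Psi_y$ with
\[
\big[(t+K)^{-j}\big]_{0y}=\frac{\Psi_y}{Q^{2j-1}U_m^j}.
\]
The left side tends to zero as $t\to\infty$, so $\deg\Psi_y\le jm+4j$. The resulting identity of row vectors, $Q^{2j-1}U_m^j\,\delta_0^T=(\Psi_y)_y\,(t+K)^j$, is polynomial in $t$. We may therefore substitute $t=\Lambda$ and apply it to $\beta$:
\begin{equation}\label{row}
Q(\Lambda)^{2j-1}U_m(\Lambda)^j\beta_0=\sum_y\Psi_y(\Lambda)f_y .
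\end{equation}

\emph{Step 2: expansion in powers of $U_m$.} We have $P_a=U_a-U_{a-2}$ and $U_{-a-2}=-U_a$. So each $\Psi_y$ has $O(1)$ terms in the basis $(U_a)_{a\ge0}$. For $a>m$,
\[
U_a=P_{a-m}U_m-U_{2m-a}.
\]
The term $U_{2m-a}$ is a basis element of degree less than $m$ if $a\le2m$. It is zero if $a=2m+1$, and it equals $-U_{a-2m-2}$ if $a\ge2m+2$. For $a\le jm+4j$, we can thus divide $U_a$ by $U_m$ with $O(j)$ uses of this identity. The quotient and the remainder each have $O(j)$ terms in the basis. Dividing $\Psi_y$ by $U_m$ a total of $j$ times yields
\[
\Psi_y=\sum_{i=0}^jU_m^i\,\Psi_{y,i}.
\]
Here $\deg\Psi_{y,j}\le4j$, and for $i<j$ the polynomial $\Psi_{y,i}$ is a combination of $O(1)$ of $U_0,\dots,U_{m-1}$.

\emph{Step 3: counting blocks.} Let $g_i=\sum_y\Psi_{y,i}(\Lambda)f_y$. Since $\Lambda$ is tridiagonal, (\ref{fsparse}) gives $\|g_j\|_0\lesssim s_1$. For $i<j$ it gives a representation
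\[
g_i=\sum_{a<m}U_a(\Lambda)h_{i,a},\qquad \sum_{a<m}\|h_{i,a}\|_0\lesssim s_1,
\]
because each $f_y$ contributes to only $O(1)$ of the vectors $h_{i,a}$.

The matrix $U_m(\Lambda)$ is positive definite. Define $v_0=0$ and $v_{i+1}=U_m(\Lambda)^{-1}(v_i+g_i)$ for $i<j$. Applying Lemma~\ref{strip}(b) $j$ times gives $\bl(v_j)\lesssim s_1+1$. Equation (\ref{row}) now reads
\[
\Lambda^{2j-1}(\Lambda+4)^{2j-1}\beta_0=v_j+g_j .
\]
By (\ref{blocksum}), the right side has $O(s_1+1)$ blocks. Applying Lemma~\ref{strip}(a) $4j-2$ times gives $\bl(\beta_0)\lesssim s_1+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{gap}}\label{gapproof}

\begin{proof}
If $s_1=0$, then $\beta$ is constant and the claim holds. If $s_1\ge\ell$, then $s_2\le s_1^2$. So assume $1\le s_1<\ell$.

Every subset $A$ of the grid satisfies $\min\{|A|,n-|A|\}\le\cut(A)^2$. This is trivial if $\cut(A)\ge\ell$. Otherwise, call a row or column mixed if it meets both $A$ and its complement. At most $\cut(A)$ lines are mixed, so some row and some column are unmixed. All unmixed lines then lie in the same one of the two sets. The other set is contained in the intersections of mixed rows with mixed columns, which proves the inequality.

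Let $S=\supp\beta$ and take $A$ from Theorem~\ref{iso}. If $|A|\le\cut(A)^2$, then $s_2\lesssim s_1^2$. Otherwise $n-|A|\lesssim s_1^2\le s_1\ell$. Every edge leaving $S$ is at an end of a block in its row or column, so Theorem~\ref{osc} gives $\cut(S)\lesssim s_1\ell$. Every vertex of $A\setminus S$ is within distance $\lceil k/2\rceil$ of such an edge. Hence $|A\setminus S|\lesssim s_1\ell$, and
\[
n-s_2=(n-|A|)+|A\setminus S|\lesssim s_1\ell. \qedhere
\]
\end{proof}

\section{Proofs of propositions}

By (\ref{local}), it suffices in each construction to bound $\|L\beta\|_0$.

\subsection{Proof of Proposition~\ref{counter}}\label{counterproof}

\begin{proof}
(a) Let $\lambda+\lambda^{-1}=6$, and let $\beta=u\otimes v$, where
\[
u(x_1,x_2)=(-1)^{x_1}\mathbf 1\{1\le x_1=x_2\le R\},\qquad v(x_3)=\lambda^{x_3}\mathbf 1\{1\le x_3\le R\}.
\]
If $L_{12}$ is the Laplacian of $\Z^2$, then $L\beta=((L_{12}-4)u)\otimes v+u\otimes((\Lambda+4)v)$. The vectors $(L_{12}-4)u$ and $(\Lambda+4)v$ have at most four nonzero entries each, located at the ends of the segments. Thus $\|L\beta\|_0\le8R$, while $s_2=R^2$.

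(b) Write $x=(x',x'')$ with $x'\in\Z^{\lceil r/2\rceil}$ and $x''\in\Z^{\lfloor r/2\rfloor}$, and split $L=L'+L''$ accordingly. For $c\in\R$ let
\[
\beta=\sum_{i=0}^R(c+L')^i(c-L'')^{R-i}\delta_0 .
\]
The operators commute, so the sum telescopes under $L=(c+L')-(c-L'')$:
\[
L\beta=(c+L')^{R+1}\delta_0-(c-L'')^{R+1}\delta_0 .
\]
The two terms are supported in balls of radius $R+1$ in the two coordinate subspaces. Hence $\|L\beta\|_0\lesssim R^{\lceil r/2\rceil}$.

Fix $x$ with $\|x'\|_1=a'$, $\|x''\|_1=a''$ and $a'+a''\le R$. Then $\beta_x$ is a polynomial in $c$. Reaching $x$ from the origin requires at least $a'$ factors $L'$ and $a''$ factors $L''$. The coefficient of $c^{R-a'-a''}$ is therefore
\[
\big((L')^{a'}(-L'')^{a''}\delta_0\big)_x\ \sum_{i=0}^R\binom{i}{a'}\binom{R-i}{a''}.
\]
The first factor is, up to sign, a positive number of shortest lattice paths. The second is positive. So for all but finitely many $c$, the vector $\beta$ is nonzero on the whole $\ell_1$-ball of radius $R$.

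(c) In directions $i=1,2$, give the edge $\{x,x+e_i\}$ the weight $\max\{1,|x_i+1|\}$. In direction $3$ use unit weights. For an integer $x$, let $\bar x=\max\{x,-1-x\}$. We look for $\beta$ of the form $\beta(x_1,x_2,\cdot)=h_a$, where $a=\bar x_1+\bar x_2$ and $h_a$ is a vector on $\Z$.

A step that increases $\bar x_i$ has weight $\bar x_i+1$, and a step that decreases it has weight $\bar x_i$. The step between $-1$ and $0$ leaves it unchanged. Thus
\begin{equation}\label{radial}
(L\beta)(x_1,x_2,\cdot)=\Lambda h_a+(a+2)(h_a-h_{a+1})+a(h_a-h_{a-1}),
\end{equation}
where the last term is absent for $a=0$. This is the reduction behind the classical convolution identity for Laguerre polynomials. Set $h_a=0$ for $a>R$ and $h_R=\delta_0$. For $a=R,\dots,1$, define $h_{a-1}$ so that (\ref{radial}) vanishes:
\[
a(h_{a-1}-h_a)=\Lambda h_a+(a+2)(h_a-h_{a+1}).
\]
By downward induction, $h_a=p_a(\Lambda)\delta_0$, where both $p_a$ and $p_a-p_{a+1}$ have degree $R-a$ and nonnegative coefficients. Each value of $a$ corresponds to $4(a+1)$ pairs $(x_1,x_2)$. So (\ref{fullsupport}) gives
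\[
s_2=\sum_{a=0}^R4(a+1)\big(2(R-a)+1\big)\gtrsim R^3 .
\]
The expression (\ref{radial}) can be nonzero only for $a=0$ and $a=R+1$. Hence $\|L\beta\|_0\le4(2R+3)+4(R+2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{gapsharp}}\label{gapsharpproof}

\begin{proof}
For (a), take the indicator of an $R\times R$ square.

For (b), write $\ell/R=2c+1$ and consider a grid with $\ell$ rows and $2c+1$ columns. Fix a vertex $x$ in the first column. Solve $L\phi=\delta_x$ on the first $c$ columns, with $\phi=0$ on column $c+1$. By the maximum principle, $\phi$ is strictly positive on the first $c$ columns. Extend it by odd reflection across column $c+1$. Then $\phi$ vanishes exactly on that column, and $\|L\phi\|_0=2$.

Place $R$ copies side by side, each the mirror image of the previous one. The edges between copies join equal values, so they do not affect the Laplacian. The resulting vector has $\|L\beta\|_0=2R$ and exactly $R\ell$ zeros.
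\end{proof}

\section{Proofs of corollaries}\label{corproofs}

\begin{proof}[Proof of Corollary~\ref{saturate}]
If $\beta\in\mathcal S(k,s_1,s_2)$, then $s_2(\beta)<n-C_ks_1(\beta)\sqrt n$. Theorem~\ref{gap} gives $s_2(\beta)\le C_ks_1^2$. The reverse inclusion is immediate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sampling}]
The difference of the two vectors has at most $2s$ knots and more than $2C_ks\sqrt n$ zeros. It therefore satisfies the first alternative of Theorem~\ref{gap}.
\end{proof}

\section{Proofs of lemmas}\label{lemproofs}

\subsection{Proof of Lemma~\ref{nodal}}

\begin{proof}
Let $\Omega\ne\V$ be a nodal domain, which we may take to be positive. Some edge leaves $\Omega$, and $u\le0$ on $\partial\Omega$. Hence
\[
\sum_{x\in\Omega}(Hu)_x=\sum_{x\in\Omega}V_{xx}u_x+\sum_{x\in\Omega,\ y\notin\Omega,\ y\sim x}w_{xy}(u_x-u_y)>0,
\]
which gives (a). In (b), the sum $\sum_{y\sim x}w_{xy}u_y$ is zero and has a nonzero term, so it has terms of both signs.
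\end{proof}

\subsection{Proof of Lemma~\ref{euler}}

\begin{proof}
The claim is trivial if $Y$ is empty. Otherwise $Y$ is finite, and we may replace each $W_i$ by a finite connected subset with the same neighbors in $Y$. Contract each nodal domain and each $W_i$ to a vertex. Keep these vertices, the set $Y$, and one edge for each adjacency between a contracted vertex and a vertex of $Y$.

The result is a simple bipartite planar graph on $|Y|+\nu+q\ge3$ vertices. By Euler's formula it has at most $2(|Y|+\nu+q)-4$ edges. Each vertex of $Y$ is adjacent to at least two nodal domains, so the graph has at least $2|Y|+\sum_i|Y\cap\partial W_i|$ edges. Comparing the two counts proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{strip}}\label{stripproof}

\begin{proof}
Consider the unit-weight grid with $\ell$ columns and rows $0,\dots,m-1$, drawn with row $0$ at the bottom. Let $H$ be its Laplacian plus a nonnegative diagonal matrix. Regard $z$ as a vector supported on row $0$, and let $h$ have rows $h_a$. We claim that
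\begin{equation}\label{claim}
Hu=z+h\quad\Longrightarrow\quad \bl(u_{m-1})\le2\bl(z)+2\|h\|_0+1 .
\end{equation}
Let $B=\bl(u_{m-1})$. We may assume $B\ge2$, so that no nodal domain of $u$ is the whole grid.

For each block of $z$, add a vertex below the grid and join it to all vertices of that block. Extend $u$ by giving this vertex the sign of the block. Let $T$ consist of $\supp h$ and the new vertices, so that $|T|=\bl(z)+\|h\|_0$.

Every nodal domain in the enlarged graph meets $T$. Indeed, by Lemma~\ref{nodal}(a), a positive domain in the grid contains a vertex $x$ with $z_x+h_x>0$. Either $x\in T$, or $x$ is joined to a positive new vertex. Negative domains are treated in the same way. Moreover, a zero $x\notin T$ satisfies $z_x+\sum_yu_y=0$, where the sum runs over its grid neighbors. If $x$ has a nonzero neighbor, it therefore has neighbors of both signs in the enlarged graph.

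Next add a vertex $\omega$ with value zero above the grid. For each block of $u_{m-1}$ except the rightmost, let $x$ be its right endpoint and $x'$ the next vertex of the row. If $u_{x'}=0$, join $x'$ to $\omega$. Otherwise $u_xu_{x'}<0$, and we subdivide the edge $xx'$ by a zero vertex joined to $\omega$. These operations preserve planarity, also when $m=1$, and they do not change the nodal domains.

The vertex $\omega$ now has $B-1$ neighbors, all zeros. Those outside $T$ have neighbors of both signs. Lemma~\ref{euler} with $W_1=\{\omega\}$ gives
\[
B-1\le|T\cap\{u=0\}|+2|T\cap\{u\ne0\}|-2\le2|T|,
\]
which proves (\ref{claim}).

Part (a) is the case $m=1$, $H=\Lambda+c$ and $h=0$. For (b), take
\[
(Hu)_a=(\Lambda+2)u_a-u_{a-1}-u_{a+1},\qquad u_{-1}=u_m=0 .
\]
This is the grid Laplacian plus a nonzero nonnegative diagonal matrix, so $Hu=z+h$ has a solution. Summation by parts and (\ref{cheb}) give
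\[
U_m(\Lambda)u_{m-1}=\sum_{a<m}U_a(\Lambda)(Hu)_a=z+\sum_{a<m}U_a(\Lambda)h_a .
\]
Since $U_m(\Lambda)$ is positive definite, $u_{m-1}=v$. Now (\ref{claim}) gives (b).
\end{proof}

\end{document}
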